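# A rank threshold for heralded exact one-way key distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Wilde proved that super two-extendible states yield no perfect secret key under heralded one-way protocols. We extend this no-go theorem to almost all states above a small rank. Suppose that the sender's dimension $d\ge2$ does not exceed the receiver's. If $r^2\ge 2d-1$, then almost every state of rank $r$ yields no perfect key bit with non-zero probability from any number of copies. In comparison, almost no state of rank at most $\lfloor d/2\rfloor^2$ is super two-extendible. Conversely, if $r^2\le 2d-4$, then a non-empty open set of states of rank $r$ yields perfect key at a positive rate. The threshold rank for an almost-everywhere no-go theorem is therefore exactly $\lceil\sqrt{2d-1}\,\rceil$, unless $2d-2$ or $2d-3$ is a square, in which case it is this number or one less.

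## 1 Introduction

Two parties who share many copies of a quantum state can often turn them into a secret key by local operations and one-way public communication [2, 3]. The usual formulation of this task tolerates an error that vanishes asymptotically. In heralded exact distillation, also called probabilistic distillation, the sender may declare failure, but the key must be perfect whenever she declares success.

Using the min-unextendible entanglement [4], Singh and Wilde showed that the latter task is impossible for *super two-extendible* states [1]. These include erased states and full-rank states. Extendibility bounds have since been developed for channels and for non-zero error [5, 6, 7].

In this paper, we ask how large the rank of a state must be for the no-go theorem to hold almost everywhere. Let Alice, the sender, have dimension $d$, and let Bob have dimension $d_B\ge d$. We prove that it holds for almost every state of rank $r$ when $r^2\ge2d-1$ (Theorem 1), and that it fails on an open set when $r^2\le2d-4$ (Theorem 2). For example, when $d=d_B=100$, almost every state of rank 15 or more has zero heralded exact key, and this is false at rank 14. In the same dimensions, the theorem of [1] applies to almost no state of rank at most 2500 (Proposition 1). Theorem 1 also contains the result of [1] in all dimensions.

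The closest earlier techniques come from zero-error communication. Cubitt, Chen, and Harrow [8] used algebraic geometry to pass from one subspace whose tensor powers are all unextendible to almost all subspaces, and we use their argument. The tensor stability of our example has the same origin as that of Toeplitz matrices [9, Example 3.8] and unextendible product bases [10]. Those results concern operator spaces. The general realization of a noncommutative graph by a channel with $r$ Kraus operators uses output dimension up to $rd$ [11, Proposition 2]. Our new ingredient is an example with the optimal $r$ and output dimension only $d$.

In the other direction, Liu [13] proved that a channel on $d$ levels has a perfectly correctable qubit if the pairwise products of its Kraus operators span at most $d-1$ dimensions. This gives a key from one copy when $r^2\le d-1$ and Alice's marginal has full rank. To reach $r^2\le 2d-4$ on an open set, we construct a protocol that acts jointly on many copies.

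## 2 Heralded exact one-way distillation

All systems are finite dimensional. A private state with $\log_2k$ key bits has the form

$$\gamma^k=\frac1k\sum_{i,j=0}^{k-1}|ii\rangle\langle jj|_{A_0B_0}\otimes U_i\,\omega_{A_1B_1}U_j^\dagger ,$$

where $\omega$ is a state and the $U_i$ are unitaries. In any extension of $\gamma^k$, measuring $A_0$ and $B_0$ gives equal, uniformly distributed outcomes that are independent of the extending system [2].

A one-way LOCC channel has the form $\sum_z\mathcal A_z\otimes\mathcal D_z$, where $(\mathcal A_z)_z$ is an instrument of Alice and each $\mathcal D_z$ is a channel of Bob.

**Definition 1** ([1]). Let $K_D^{(1),\to}(\rho)$ be the supremum of $p\log_2k$ over one-way LOCC channels that map $\rho_{AB}$ to

$$p\,|1\rangle\langle1|_X\otimes\gamma^k+(1-p)\,|0\rangle\langle0|_X\otimes\sigma ,$$

where Alice holds the flag $X$ and $\sigma$ is any state. The probabilistic one-way distillable secret key is

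$$K_D^\to(\rho)=\liminf_{n\to\infty}\frac1nK_D^{(1),\to}(\rho^{\otimes n}).$$

A state $\rho_{AB}$ is super two-extendible if it has an extension $\omega_{ABB'}$, with $B'\cong B$, such that $\operatorname{supp}\omega_{AB'}\subseteq\operatorname{supp}\rho_{AB}$. Theorem 1 of [1] states that $K_D^\to$ vanishes on these states.

## 3 Secret pairs

We describe states through their purifications. A non-zero linear map $W:\mathbb C^d\to\mathbb C^{d_B\times r}$ defines the vector

$$|\psi\rangle_{ABE}=\sum_{i,k,j}W(|i\rangle)_{kj}\,|i\rangle_A|k\rangle_B|j\rangle_E .$$

Let $\rho^W$ be its normalized marginal on $AB$. Every state of rank at most $r$ arises in this way.

For $r\le dd_B$, the phrase *almost every state of rank $r$* means $\rho^W$ for Lebesgue-almost every $W$. Equivalently, the statement holds with probability one for the marginal of a Haar-random pure state on $\mathbb C^d\otimes\mathbb C^{d_B}\otimes\mathbb C^r$. Open sets of states of rank $r$ also refer to the parameter $W$.

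Define linear maps by

$$\mathcal B(|x\rangle\langle y|)=W(x)W(y)^\dagger,\qquad \mathcal E(|x\rangle\langle y|)=W(y)^\dagger W(x).$$

If Alice obtains the POVM element $M^T$ on $n$ copies, then Bob holds $\mathcal B^{\otimes n}(M)$ and Eve holds $\mathcal E^{\otimes n}(M)^T$, up to a common normalization.

**Definition 2.** A *secret pair of length $n$* for $W$ consists of positive semidefinite operators $M_0,M_1$ on $(\mathbb C^d)^{\otimes n}$ such that

$$W^{\otimes n}(x)^\dagger\, W^{\otimes n}(y)=0\quad\text{for all }x\in\operatorname{supp}M_0,\ y\in\operatorname{supp}M_1, \tag{1}$$

$$\mathcal E^{\otimes n}(M_0)=\mathcal E^{\otimes n}(M_1)\ne0. \tag{2}$$

The support of $\mathcal B^{\otimes n}(M)$ is spanned by the ranges of $W^{\otimes n}(x)$ for $x\in\operatorname{supp}M$. Thus (1) says that Bob's two states are orthogonal, while (2) says that Eve's are equal. These are the requirements of zero-error private communication [12], written for a state.

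**Lemma 1.** *If $W$ has a secret pair of some length, then $K_D^\to(\rho^W)>0$. Otherwise $K_D^{(1),\to}((\rho^W)^{\otimes n})=0$ for every $n$.*

*Proof.* See Appendix A. ∎

**Remark 1.** Let $W'(x)=U\,W(Tx)\,R$, where $U$ is unitary, $R$ is invertible, and $T:\mathbb C^{d'}\to\mathbb C^d$ is linear. If $(M_0,M_1)$ is a secret pair for $W'$, then the operators $T^{\otimes n}M_i\,T^{\dagger\otimes n}$ form a secret pair for $W$.

## 4 Limits on probabilistic one-way key distillation

To rule out (1) at all lengths, we first replace $W^\dagger$ by an independent map and construct one example.

**Lemma 2.** *Let $2\le d\le d_B$ and $r^2\ge2d-1$. There are linear maps $V,W:\mathbb C^d\to\mathbb C^{d_B\times r}$ such that*

$$V^{\otimes n}(y)^T\,W^{\otimes n}(x)\ne0$$

*for every $n\ge1$ and all non-zero $x,y\in(\mathbb C^d)^{\otimes n}$.*

*Proof.* See Appendix B. ∎

This leads to our no-go theorem.

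**Theorem 1.** *The equality $K_D^{(1),\to}(\rho^{\otimes n})=0$ holds for all $n$, and hence $K_D^\to(\rho)=0$, for the following states:*

*(i) almost every state of rank $r$, provided that $2\le d\le d_B$ and $r^2\ge2d-1$;*

*(ii) in any dimensions, every state with $\ker\mathcal E\subseteq\ker\mathcal B$, a class that contains all super two-extendible states.*

*Proof.* See Appendix C. ∎

Part (i) is the main statement. Part (ii) is a short consequence of Lemma 1 that recovers the theorem of [1]. Linear relations between Bob's and Eve's outputs, subject to further conditions, were used for approximate capacities in [14]. Since a maximally entangled state is a private state, Theorem 1 also excludes heralded exact one-way entanglement distillation.

### 4.1 Optimality of the rank condition

**Theorem 2.** *Let $1\le r^2\le2d-4$ and $d_B\ge2r$. There is a non-empty open set of states of rank $r$ on which $K_D^\to>0$.*

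*Proof.* See Appendix D. ∎

The condition $d_B\ge2r$ is automatic when $d_B\ge d$, because $d\ge(r^2+4)/2\ge2r$.

The protocol starts from two vectors $a,b$ that Bob distinguishes perfectly and Eve distinguishes only slightly. The key value 0 is encoded on strings with a majority of $a$'s, and the value 1 on strings with a majority of $b$'s, so Bob never errs. Coherences between strings are then chosen to cancel Eve's information exactly.

Let $r_*$ be the least positive integer such that, for every rank $r\ge r_*$, almost every state of rank $r$ has $K_D^\to=0$.

**Corollary 1.** *Let $2\le d\le d_B$ and $r_0=\lceil\sqrt{2d-1}\,\rceil$. Then $r_0-1\le r_*\le r_0$. If neither $2d-2$ nor $2d-3$ is a square, then $r_*=r_0$.*

*Proof.* Theorem 1 gives $r_*\le r_0$. We have $(r_0-1)^2\le2d-2$, so Theorem 2 applies to $r=r_0-1$ outside the two exceptional cases. If $r_0\ge3$, it always applies to $r=r_0-2$, since $(r_0-2)^2\le(r_0-1)^2-3$. If $r_0=2$, the bound $r_*\ge r_0-1$ is trivial. ∎

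### 4.2 Comparison with super two-extendible states

**Proposition 1.** *If $1\le r\le\lfloor d/2\rfloor\lfloor d_B/2\rfloor$, then almost every state of rank $r$ fails to be super two-extendible.*

*Proof.* See Appendix E. ∎

For equal local dimensions, Theorem 1 thus lowers the rank needed for an almost-everywhere no-go theorem from order $d^2$ to $\sqrt{2d}+O(1)$. The exceptional null set cannot be removed, because an ebit tensored with a mixed state has positive key and can have any rank in the range of Proposition 1.

### 4.3 Comparison with approximate distillation

S. Singh and Datta [15] showed that, for $d\ge 2$, almost every state of rank $r<d_B$ has positive approximate one-way distillable entanglement. That quantity is a lower bound on the approximate one-way distillable key. Together with Theorem 1, this gives the following.

**Corollary 2.** *Let $2\le d\le d_B$ and $\sqrt{2d-1}\le r<d_B$. Almost every state of rank $r$ has positive approximate one-way distillable key and zero probabilistic one-way distillable key.*

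## 5 Conclusion

When Bob's dimension is at least Alice's, heralded exact one-way key distillation is impossible for almost every state of rank $r\ge\sqrt{2d-1}$. This statement fails for every rank with $r^2\le2d-4$.

We have not decided the cases $r^2\in\{2d-3,2d-2\}$, nor the threshold for $d_B<d$. Below the threshold, Theorem 2 gives positive key on an open set, and we do not know whether this holds almost everywhere throughout that range.

## Appendix A: Proof of Lemma 1

Rescale $W$ so that $\psi$ is a unit vector.

Suppose first that a protocol $\sum_z\mathcal A_z\otimes\mathcal D_z$ on $n$ copies has $p>0$ and $k\ge2$. Apply it to $\psi^{\otimes n}$ and record the message $z$ in a register $Z$. Conditioned on success, the result is an extension of $\gamma^k$ to $E^nZ$. The two key values are therefore equal, uniform, and independent of $E^nZ$.

Fix a message $z$ that occurs together with success with positive probability. For $i=0,1$, let $M_i^T$ be Alice's POVM element for the event "message $z$, success, key value $i$." Uniformity and independence give (2). By applying $\mathcal D_z$ and measuring his key, Bob distinguishes $\mathcal B^{\otimes n}(M_0)$ from $\mathcal B^{\otimes n}(M_1)$ without error. These operators thus have orthogonal supports, which is (1).

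Conversely, let $(M_0,M_1)$ be a secret pair of length $n$, scaled so that $M_0+M_1\le I$. Alice uses an instrument whose success outcome has the single Kraus operator $\sum_i|i\rangle_{A_0}\otimes(M_i^T)^{1/2}$. Bob applies the isometry $\sum_i|i\rangle_{B_0}\otimes\Pi_i$, where $\Pi_0$ projects onto $\operatorname{supp}\mathcal B^{\otimes n}(M_0)$ and $\Pi_1=I-\Pi_0$. By (1), the unnormalized vector upon success is

$$|00\rangle|\phi_0\rangle+|11\rangle|\phi_1\rangle,\qquad |\phi_i\rangle=(M_i^T)^{1/2}|\psi\rangle^{\otimes n}.$$

By (2), the vectors $\phi_0$ and $\phi_1$ have the same non-zero marginal on $E^n$. They therefore differ by a unitary on $A^nB^n$. Tracing out $E^n$ leaves a private state with $k=2$, obtained with some probability $p>0$.

Given $N$ copies, Alice runs her instrument on $\lfloor N/n\rfloor$ blocks. With probability tending to one, at least $\lfloor pN/(2n)\rfloor$ blocks succeed, and she tells Bob which ones to keep. A tensor product of private states is a private state, so $K_D^\to(\rho^W)\ge p/(2n)$. ∎

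## Appendix B: Proof of Lemma 2

By padding matrices with zeros, we may assume that $d_B=d$ and $r=\lceil\sqrt{2d-1}\,\rceil$. Put $D=r^2$.

We use the following consequence of Descartes' rule of signs: for $s$ distinct positive numbers $t_i$ and $s$ distinct non-negative integers $k_j$, the matrix $[t_i^{k_j}]$ is invertible. We call this the Vandermonde property.

**A set of exponents.** Let $\Omega=\{0,\dots,d+r-2\}$ and $S=\{0,r,\dots,(r-1)r\}$. We claim that there is a set $G\subseteq\Omega$ with

$$|G|=r-1,\qquad |G+S|\le D-d. \tag{3}$$

If $r\le4$, take $G=\{0,r,\dots,(r-2)r\}$, so that $|G+S|=2r-2$. The requirements become $(r-1)(r-2)\le d\le r^2-2r+2$. They hold in all the cases that occur, namely $d=2$ for $r=2$, $3\le d\le5$ for $r=3$, and $6\le d\le8$ for $r=4$.

If $r\ge5$, let $G$ consist of the $r-1$ smallest non-negative integers congruent to 0 or 1 modulo $r$. Its largest element is at most $r(r-2)/2<(r-1)^2/2\le d-1$, so $G\subseteq\Omega$. Adding $S$ lengthens each of its two progressions by $r-1$ terms. Hence

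$$|G+S|=3(r-1)\le\frac{r^2-1}{2}\le D-d .$$

**Two spaces of functions.** Consider functions on $\{1,\dots,D\}$ with the bilinear form $\langle f,g\rangle=\sum_tf(t)g(t)$. Let $X$ be the space of polynomials of degree less than $d$. By (3), we can enlarge $G+S$ to a set $T$ of exactly $D-d$ non-negative integers. Define

$$Y=\{y:\langle y,t^k\rangle=0\text{ for all }k\in T\}.$$

By the Vandermonde property, $X$ and $Y$ both have dimension $d$, and no non-zero element of $Y$ is supported on $D-d$ or fewer points. Thus every non-zero element of $X$ or $Y$ vanishes at no more than $d-1$ points.

**The maps.** Identify $X$ and $Y$ with $\mathbb C^d$. Index rows by $k\in\Omega\setminus G$, a set of size $d$, and columns by $0,\dots,r-1$. Put

$$W(x)_{kj}=\text{the coefficient of }t^k\text{ in }t^jx(t),\qquad V(y)_{ki}=\langle y,t^{k+ri}\rangle .$$

All exponents in $t^jx(t)$ belong to $\Omega$. For $k\in G$ we have $\langle y,t^{k+ri}\rangle=0$, so omitting these rows does not change the sum over $k\in\Omega$. Therefore

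$$\big(V(y)^TW(x)\big)_{ij}=\sum_{t=1}^{D}t^{ri+j}\,y(t)x(t).$$

The exponent $ri+j$ runs through $0,\dots,D-1$. So $V(y)^TW(x)$ is the image of the pointwise product $yx$ under a fixed invertible linear map. By multilinearity, the same is true of $V^{\otimes n}(y)^TW^{\otimes n}(x)$, where $x\in X^{\otimes n}$ and $y\in Y^{\otimes n}$ are viewed as functions on $\{1,\dots,D\}^n$.

It remains to show that $yx\ne0$ when $x,y\ne0$. We use induction on $n$, the case $n=0$ being trivial. Fix values of $t_2,\dots,t_n$ for which $x(\cdot,t_2,\dots,t_n)\in X$ is non-zero. This function has at most $d-1$ zeros, so the slice $x(t_1,\cdot)$ is identically zero for at most $d-1$ values of $t_1$. The same holds for $y$.

Since $D>2d-2$, some $t_1$ makes both slices non-zero. They lie in $X^{\otimes(n-1)}$ and $Y^{\otimes(n-1)}$, and their product is non-zero by induction. ∎

## Appendix C: Proof of Theorem 1

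**Part (i).** We follow the genericity argument of [8]. Fix $n$, and let $\mathcal Z_n$ be the set of pairs $(V,W)$ such that $V^{\otimes n}(y)^TW^{\otimes n}(x)=0$ for some non-zero $x,y$. These equations are polynomial and are homogeneous in each of $x$ and $y$. Projection along a product of projective spaces preserves Zariski-closed sets, so $\mathcal Z_n$ is Zariski closed. By Lemma 2, it is a proper subset. Hence some non-zero polynomial $f_n$ vanishes on $\mathcal Z_n$.

Let $\overline W$ be the map with complex-conjugate coefficients. The function $W\mapsto f_n(\overline W,W)$ is a non-zero polynomial in the real and imaginary parts of $W$, because it is obtained from $f_n$ by an invertible linear change of variables. Its zero set has measure zero, and so does the union of these sets over $n$.

For $W$ outside this union, all $n$, and all non-zero $x,y$, we have

$$W^{\otimes n}(x)^\dagger W^{\otimes n}(y)=\overline W^{\otimes n}(\bar x)^T\,W^{\otimes n}(y)\ne0 .$$

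No two non-zero operators satisfy (1), and Lemma 1 applies.

**Part (ii).** If $\ker\mathcal E\subseteq\ker\mathcal B$, then $\mathcal B=\Lambda\circ\mathcal E$ for a linear map $\Lambda$. For a secret pair, (2) would give $\mathcal B^{\otimes n}(M_0)=\mathcal B^{\otimes n}(M_1)$. By (1) these operators have orthogonal supports, so both would vanish. This contradicts $\operatorname{Tr}\mathcal B^{\otimes n}(M_0)=\operatorname{Tr}\mathcal E^{\otimes n}(M_0)>0$. Lemma 1 again applies.

Now let $\rho^W$ be super two-extendible, with $\psi$ normalized, and let $|\phi\rangle_{ABB'F}$ purify the extension in the definition. Then $\phi$ lies in $(\operatorname{supp}\rho^W)_{AB'}\otimes B\otimes F$. The vectors $\langle j|_E|\psi\rangle$ span $\operatorname{supp}\rho^W$, so

$$|\phi\rangle=(I_{AB'}\otimes T)|\psi\rangle_{AB'E}$$

for some linear map $T:E\to BF$. Tracing out $B'F$ gives $\rho^W_{AB}=\operatorname{Tr}_F[T\psi_{AE}T^\dagger]$. Consequently $\mathcal B(M)=\operatorname{Tr}_F[T\,\mathcal E(M)^T\,T^\dagger]$ for all $M$, and the kernel inclusion follows. ∎

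## Appendix D: Proof of Theorem 2

By Lemma 1, it suffices to find a non-empty open set of maps $W$ that have a secret pair. Indeed, the maps for which $\rho^W$ has rank exactly $r$ form a dense open set.

If $r=1$, every $W$ of rank at least two has a secret pair: choose $x,y$ with $W(x),W(y)$ orthonormal, and take $|x\rangle\langle x|$ and $|y\rangle\langle y|$.

Let $r\ge2$. Restricting $W$ to a subspace of $\mathbb C^d$ is a continuous surjection, so Remark 1 allows us to assume that $d=\lceil(r^2+4)/2\rceil$. Put $D=r^2$ and $m=D-d+1$. Then

$$m\ge1,\qquad D-2m\in\{2,3\}.$$

Write the standard basis of $\mathbb C^d$ as $a,b,e_1,\dots,e_{d-2}$, and let $\mathbb M_r$ denote the complex $r\times r$ matrices.

We first solve (2) with Hermitian operators (D.1 and D.2). We then make these operators positive (D.3) and show that the resulting set of maps has an interior point (D.4).

### D.1 A polynomial identity

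A *configuration* is a tuple

$$c=(\alpha,P_1,\dots,P_{d-2};\ \beta,Q_1,\dots,Q_{d-2})$$

of elements of $\mathbb M_r$, with $\alpha$ and $\beta$ Hermitian. Put $\mathcal P=\operatorname{span}\{\alpha,P_j\}$ and $\mathcal Q=\operatorname{span}\{\beta,Q_j\}$.

We regard $Z\in\mathbb M_r$ as the linear form $s\mapsto\operatorname{Tr}[sZ]$ on $\mathbb M_r$. Symmetric tensors in $\mathbb M_r^{\otimes n}$ then correspond to homogeneous polynomials of degree $n$. In expressions such as $\alpha(\mathcal P\mathcal P^\dagger)^\ell$, all products are products of polynomials, and a product of spaces means the span of the products.

Call $c$ *good* if $\alpha,\beta$ are linearly independent, $\dim\mathcal P=\dim\mathcal Q=d-1$, and the $m$-dimensional annihilators $L_1,L_2,L_3,L_4$ of $\mathcal P,\mathcal P^\dagger,\mathcal Q,\mathcal Q^\dagger$ satisfy two conditions:

- **(G1)** $L_i\cap L_j=0$ for $i\ne j$. Equivalently, any two of $\mathcal P,\mathcal P^\dagger,\mathcal Q,\mathcal Q^\dagger$ together span $\mathbb M_r$.
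- **(G2)** For some $w\in\mathbb M_r$, the linear map that sends a quadratic form to its four restrictions to the $L_i$ and its differential at $w$ is surjective.

**Lemma 3.** *The good configurations form a non-empty open set.*

*Proof.* All the conditions are maximal-rank conditions, so the set is open.

For existence, we first find four subspaces satisfying (G1) and (G2), ignoring adjoints. Write $\mathbb M_r=\mathcal V\oplus\mathbb Cw$. Since $\dim\mathcal V\ge2m+1$, we may place $\mathbb C^m\oplus\mathbb C^m\oplus\mathbb C$ inside $\mathcal V$. Let $L_i$ be the range of $\iota_i$, where

$$\iota_1x=(x,0,0),\quad \iota_2x=(0,x,0),\quad \iota_3x=(x,x,0),\quad \iota_4x=(x,\Lambda x,\mathbf 1^Tx).$$

Here $\Lambda=\operatorname{diag}(2,\dots,m+1)$ and $\mathbf 1$ is the all-ones vector. Condition (G1) is immediate.

By duality, restriction of quadratic forms to the four subspaces is surjective if the equation $\sum_i\iota_iS_i\iota_i^T=0$ has only the zero solution in symmetric matrices $S_i$. Its $(1,2)$ block reads $S_3+S_4\Lambda=0$. Thus $S_4\Lambda$ is symmetric, so $S_4$ commutes with $\Lambda$ and is diagonal. Its $(1,3)$ block reads $S_4\mathbf 1=0$, which gives $S_4=0$. It follows that $S_3=0$, and then $S_1=S_2=0$.

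Let $w^*$ be the linear form with kernel $\mathcal V$ and $w^*(w)=1$. For each linear form $\lambda$, the quadratic form $w^*\lambda$ vanishes on all the $L_i$ and has differential $\lambda+\lambda(w)w^*$ at $w$. These differentials exhaust the linear forms, which proves (G2).

Now describe each $L_i$ by an $m$-tuple of matrices. With $w$ fixed, linear independence of each tuple, (G1), and (G2) define a non-empty Zariski-open set of quadruples of tuples. The quadruples $(u,u^\dagger,v,v^\dagger)$ form a real subspace whose complexification is the whole space, so no non-zero polynomial vanishes on all of them. We may therefore choose $L_2=L_1^\dagger$ and $L_4=L_3^\dagger$.

Let $\mathcal P$ and $\mathcal Q$ be the annihilators of $L_1$ and $L_3$. The spaces $\mathcal P\cap\mathcal P^\dagger$ and $\mathcal Q\cap\mathcal Q^\dagger$ are closed under adjoints and have dimension $D-2m\ge2$. Choose linearly independent Hermitian elements $\alpha$ and $\beta$, one from each. Completing them to bases of $\mathcal P$ and $\mathcal Q$ gives a good configuration. ∎

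**Lemma 4.** *There is an integer $\ell\ge1$, depending only on $r$, such that every good configuration satisfies*

$$\alpha(\mathcal P\mathcal P^\dagger)^\ell\ \cap\ \beta(\mathcal Q\mathcal Q^\dagger)^\ell\ne0 .$$

*Proof.* Take a basis of $\mathcal Q\cap\mathcal Q^\dagger$ that contains $\beta$. Extend it by $q_1,\dots,q_m$ to a basis of $\mathcal Q$, and by $q'_1,\dots,q'_m$ to a basis of $\mathcal Q^\dagger$. By (G1), all these elements together form a basis of $\mathbb M_r$.

In these variables, $(\mathcal Q\mathcal Q^\dagger)^\ell$ is spanned by the monomials of degree $2\ell$ whose total $q$-degree and total $q'$-degree are both at most $\ell$. In particular, $\mathcal Q\mathcal Q^\dagger$ is exactly the space of quadratic forms vanishing on $L_3$ and $L_4$. The same reasoning applies to $\mathcal P\mathcal P^\dagger$, with $L_1$ and $L_2$.

By (G2), the space $\mathcal R=\mathcal P\mathcal P^\dagger\cap\mathcal Q\mathcal Q^\dagger$ contains $D$ forms whose differentials at $w$ are linearly independent. They are algebraically independent by the Jacobian criterion. Hence

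$$\dim\mathcal R^\ell\ge\binom{\ell+D-1}{D-1}.$$

Call a monomial of degree $2\ell$ *forbidden* if it does not contain $\beta$, or has $q$-degree exactly $\ell$, or has $q'$-degree exactly $\ell$. The number of forbidden monomials is at most

$$\binom{2\ell+D-2}{D-2}+2\binom{\ell+m-1}{m-1}\binom{\ell+D-m-1}{D-m-1}=O(\ell^{D-2}).$$

For large $\ell$ this is smaller than the lower bound on $\dim\mathcal R^\ell$. Some non-zero $H\in\mathcal R^\ell$ then contains no forbidden monomial.

Since $H\in(\mathcal Q\mathcal Q^\dagger)^\ell$, we can write $H=\beta H'$, where every monomial of $H'$ has $q$-degree and $q'$-degree at most $\ell-1$. Multiplication by a linear form raises each of these degrees by at most one, so $\alpha H'\in(\mathcal Q\mathcal Q^\dagger)^\ell$. Since also $H\in(\mathcal P\mathcal P^\dagger)^\ell$, the non-zero polynomial $\alpha H=\beta(\alpha H')$ lies in the intersection. ∎

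### D.2 Hermitian solutions of the secrecy condition

Put $n=2\ell+1$. Consider the $n$-fold tensor products that have at most $\ell$ factors of the form $|e_j\rangle\langle a|$, at most $\ell$ factors of the form $|a\rangle\langle e_j|$, and all other factors equal to $|a\rangle\langle a|$. Let $\mathcal X_a$ be the real space of Hermitian, permutation-invariant operators in their complex span. Define $\mathcal X_b$ in the same way with $b$ in place of $a$.

A configuration defines a linear map $\mathcal E_c$ on the span of these factors:

$$|a\rangle\langle a|\mapsto\alpha,\qquad |e_j\rangle\langle a|\mapsto P_j,\qquad |a\rangle\langle e_j|\mapsto P_j^\dagger,$$

$$|b\rangle\langle b|\mapsto\beta,\qquad |e_j\rangle\langle b|\mapsto Q_j,\qquad |b\rangle\langle e_j|\mapsto Q_j^\dagger .$$

The images of $\mathcal X_a$ and $\mathcal X_b$ under $\mathcal E_c^{\otimes n}$ are the Hermitian tensors in $\alpha(\mathcal P\mathcal P^\dagger)^\ell$ and $\beta(\mathcal Q\mathcal Q^\dagger)^\ell$, respectively. Both spaces are closed under adjoints. Define

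$$\Phi_c(X_0,X_1)=\mathcal E_c^{\otimes n}(X_0)-\mathcal E_c^{\otimes n}(X_1),\qquad (X_0,X_1)\in\mathcal X_a\oplus\mathcal X_b .$$

This map depends continuously on $c$, and its rank is the dimension of the sum of the two spaces.

Choose a good $c$ at which this rank is maximal among good configurations. By Lemma 3 and lower semicontinuity, the rank is constant near $c$. By Lemma 4, there is a pair in $\ker\Phi_c$ whose common image $F$ is non-zero.

A non-zero real polynomial cannot vanish on an open set, and $\alpha,\beta$ are linearly independent. Hence there is a Hermitian $s$ for which $\tau(Z)=\operatorname{Tr}[sZ]$ satisfies

$$\tau(\alpha)>0,\qquad\tau(\beta)>0,\qquad\tau^{\otimes n}(F)\ne0 .$$

We normalize $c$ in three steps:

1. Rescale $\alpha$ and $\beta$ so that $\tau(\alpha)=\tau(\beta)=1$.
2. Subtract multiples of $\alpha$ from the $P_j$, and of $\beta$ from the $Q_j$, so that $\tau(P_j)=\tau(Q_j)=0$.
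3. Apply to all entries an invertible, adjoint-preserving linear map $g$ that sends $\alpha$ to $I$ and $\ker\tau$ onto the traceless matrices.

The first two steps leave the two polynomial spaces unchanged, and the third applies $g^{\otimes n}$ to both. With its constants fixed, each step is a homeomorphism of the space of configurations that preserves (G1) and $\operatorname{rank}\Phi_c$. So the rank is still constant near the resulting configuration, and we may take $\tau=\operatorname{Tr}/r$.

The resulting configuration has the form $(I,P_j;\,I+\Delta,Q_j)$, where $\Delta$ is Hermitian and $\Delta,P_j,Q_j$ are traceless. Write $\theta=(\Delta,P_j,Q_j)$ for data of this kind, and $\theta_*$ for the data just obtained.

Because the rank is locally constant, $\ker\Phi_\theta$ varies continuously near $\theta_*$. There are therefore a bounded open neighborhood $\Theta$ of $\theta_*$ and uniformly bounded operators $X_0(\theta)\in\mathcal X_a$ and $X_1(\theta)\in\mathcal X_b$ such that, for $\theta\in\Theta$,

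$$\mathcal E_\theta^{\otimes n}(X_0(\theta))=\mathcal E_\theta^{\otimes n}(X_1(\theta))=:F_\theta,\qquad\tau^{\otimes n}(F_\theta)=1. \tag{4}$$

Since the $P_j$ and $Q_j$ are traceless, the last equality says that $|a\rangle\langle a|^{\otimes n}$ has coefficient one in $X_0(\theta)$, and that $|b\rangle\langle b|^{\otimes n}$ has coefficient one in $X_1(\theta)$. We shrink $\Theta$ so that (G1) holds on its closure.

### D.3 Positive solutions

Let $\theta\in\Theta$, let $\varepsilon>0$ be small, and put $\beta_\varepsilon=I+\varepsilon\Delta$. Let $C_j$ be any $(d_B-2r)\times r$ matrices of norm less than one. Define

$$W(a)=\begin{pmatrix}I\\0\\0\end{pmatrix},\qquad W(b)=\begin{pmatrix}0\\ \beta_\varepsilon^{1/2}\\0\end{pmatrix},\qquad W(e_j)=\begin{pmatrix}P_j\\ \beta_\varepsilon^{-1/2}Q_j\\ C_j\end{pmatrix}. \tag{5}$$

The third block is absent if $d_B=2r$. We show that, for one sufficiently small $\varepsilon$, all these maps have a secret pair.

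Let $g_\varepsilon$ be the linear map on $\mathbb M_r$ that fixes $I$ and multiplies traceless matrices by $\varepsilon$. Put

$$\Gamma=|a\rangle\langle a|+|b\rangle\langle b|+\varepsilon\sum_j|e_j\rangle\langle e_j|,\qquad X_i^\varepsilon=\Gamma^{\otimes n}X_i(\theta)\,\Gamma^{\otimes n}.$$

For each of the six kinds of factor $Y$ in D.2, the map $\mathcal E$ of (5) satisfies $\mathcal E(\Gamma Y\Gamma)=g_\varepsilon(\mathcal E_\theta(Y))$. So (4) gives

$$\mathcal E^{\otimes n}(X_0^\varepsilon)=\mathcal E^{\otimes n}(X_1^\varepsilon)=g_\varepsilon^{\otimes n}(F_\theta)\ne0 . \tag{6}$$

Uniformly in $\theta$, we also have

$$X_0^\varepsilon=|a\rangle\langle a|^{\otimes n}+O(\varepsilon),\qquad X_1^\varepsilon=|b\rangle\langle b|^{\otimes n}+O(\varepsilon). \tag{7}$$

Next we replace $|a\rangle\langle a|$ and $|b\rangle\langle b|$ by positive definite operators with the same images under $\mathcal E$. By (G1), the matrices $P_j,P_j^\dagger$ span the traceless matrices, and so do the $Q_j,Q_j^\dagger$. Thus, for $u\in\{a,b\}$, the real-linear map

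$$h\longmapsto\mathcal E(|h\rangle\langle u|+|u\rangle\langle h|)$$

sends $\mathbb C^d$ onto the Hermitian matrices. This remains true on the closure of the parameter set, including at $\varepsilon=0$. By compactness, there are uniformly bounded vectors $h_u$ that are mapped to $\mathcal E(I_d)$.

Fix $\eta>0$, independent of all parameters, with $\eta\|h_u\|^2\le1/2$. Put

$$N_u=|u\rangle\langle u|+\eta\big(I_d-|h_u\rangle\langle u|-|u\rangle\langle h_u|\big).$$

Then $\mathcal E(N_u)=\mathcal E(|u\rangle\langle u|)$, and

$$N_u=|u-\eta h_u\rangle\langle u-\eta h_u|+\eta I_d-\eta^2|h_u\rangle\langle h_u|\ \ge\ \frac\eta2I_d .$$

Let $\mathcal U_u$ be the span of the basis strings of length $n$ that contain the letter $u$ at least $\ell+1$ times, and let $\Pi_u$ project onto it. Let $Y_u$ be the average of $|u\rangle\langle u|^{\otimes(\ell+1)}\otimes N_u^{\otimes\ell}$ over all permutations of the factors. Then $Y_u$ is supported on $\mathcal U_u$, and

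$$Y_u\ge\binom n\ell^{-1}\Big(\frac\eta2\Big)^{\ell}\,\Pi_u,\qquad \mathcal E^{\otimes n}(Y_u)=\mathcal E^{\otimes n}(|u\rangle\langle u|^{\otimes n}). \tag{8}$$

Define

$$M_0=Y_a+X_0^\varepsilon-|a\rangle\langle a|^{\otimes n},\qquad M_1=Y_b+X_1^\varepsilon-|b\rangle\langle b|^{\otimes n}.$$

By the definition of $\mathcal X_a$ and $\mathcal X_b$, these Hermitian operators are supported on $\mathcal U_a$ and $\mathcal U_b$, respectively. By (7) and (8), both are positive semidefinite once $\varepsilon$ is small enough, uniformly in $\theta$ and the $C_j$. Fix such an $\varepsilon$.

Equations (6) and (8) give (2). Since $2(\ell+1)>n$, a basis string of $\mathcal U_a$ and a basis string of $\mathcal U_b$ have a position at which the first is $a$ and the second is $b$. As $W(a)^\dagger W(b)=0$, condition (1) follows. Thus $(M_0,M_1)$ is a secret pair.

### D.4 An open set of states

Let $W_*$ be the map (5) with $\theta=\theta_*$ and $C_j=0$. The real derivative of $(x,y)\mapsto W_*(x)^\dagger W_*(y)$ at $(a,b)$ has image

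$$\operatorname{span}\{I,P_j\}+\operatorname{span}\{\beta_\varepsilon,Q_j^\dagger\}=g_\varepsilon(\mathcal P+\mathcal Q^\dagger)=\mathbb M_r ,$$

where the last equality is (G1). By the implicit function theorem, every $W$ near $W_*$ admits vectors $a',b'$ with $W(a')^\dagger W(b')=0$, and these tend to $a,b$ as $W\to W_*$.

Apply the following operations to such a $W$, in order:

1. Change Alice's basis so that $a',b'$ take the places of $a,b$.
2. Multiply on the right by $(W(a)^\dagger W(a))^{-1/2}$.
3. Rescale $b$ so that $\tau(W(b)^\dagger W(b))=1$.
4. Replace $e_j$ by $e_j-\tau(W(a)^\dagger W(e_j))\,a-\tau(W(b)^\dagger W(e_j))\,b$.
5. Multiply on the left by a unitary that takes the $2r$ orthonormal columns of $W(a)$ and $W(b)(W(b)^\dagger W(b))^{-1/2}$ to the first $2r$ standard basis vectors.

Each operation is covered by Remark 1, and each can be chosen to tend to the identity as $W\to W_*$. The result has the form (5) with our fixed $\varepsilon$, and its parameters tend to $\theta=\theta_*$ and $C_j=0$. By D.3, it has a secret pair when $W$ is close enough to $W_*$. By Remark 1, so does $W$. ∎

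## Appendix E: Proof of Proposition 1

Put $|w_j\rangle=\langle j|_E|\psi\rangle$, so that $\mathcal K=\operatorname{span}\{w_1,\dots,w_r\}$ is the support of $\rho^W$. If $\rho^W$ is super two-extendible, then the support of its extension lies in both $\mathcal K_{AB}\otimes B'$ and $\mathcal K_{AB'}\otimes B$. The $2rd_B$ vectors

$$|w_j\rangle_{AB}|k\rangle_{B'},\qquad |w_j\rangle_{AB'}|k\rangle_B$$

are then linearly dependent. Dependence is the vanishing of minors that are polynomials in $W$. It therefore suffices to find one $W$ for which these vectors are independent.

Choose subspaces $\mathbb C^2\otimes\widetilde A\subseteq A$ and $\mathbb C^2\otimes\widetilde B\subseteq B$, with $\dim\widetilde A=\lfloor d/2\rfloor$ and $\dim\widetilde B=\lfloor d_B/2\rfloor$. Let $w_j=(|00\rangle+|11\rangle)\otimes v_j$, where $v_1,\dots,v_r\in\widetilde A\otimes\widetilde B$ are linearly independent.

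Each of the two families above is then linearly independent. In a non-zero vector common to their spans, Alice's qubit would form a pure maximally entangled state both with a qubit of $B$ and with a qubit of $B'$, which is impossible. The two families are thus jointly independent. ∎
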